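\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dir}{\operatorname{dir}}
\allowdisplaybreaks

\title{On the Cost of Sharing the Lower-Level Model in\\ Federated Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated bilevel algorithms obtain linear speedup by repeatedly averaging the lower-level model, whose dimension $d_y$ is often far larger than the number $d_x$ of upper-level variables. We determine when this is necessary for homogeneous data, where every device could solve the lower-level problem alone. Under the standard assumptions, a protocol that sends $O(d_y/\sqrt\epsilon)$ bits needs $\Omega(\epsilon^{-3/2})$ iterations to reach squared hypergradient norm $\epsilon$, which is the rate of a single machine. With one more derivative, a momentum method achieves linear speedup without ever transmitting the model. More generally, for smoothness order $s\in[1,2]$, $K\le\epsilon^{-1/2}$ devices and $B$ bits, the optimal number of iterations is
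\[
\tilde\Theta\Big(\frac{\epsilon^{-3/2}}{K}+\frac{\epsilon^{-1/2-1/s}}{1+B\sqrt\epsilon/d_y}\Big),
\]
once $B$ exceeds an overhead independent of $d_y$. The lower bound covers all randomized interactive protocols and needs only logarithmic dimensions.
\end{abstract}

\section{Introduction}
Hyperparameter optimization and meta-learning lead to bilevel problems, and their data are often spread over many devices. We consider $K$ devices that sample from a common distribution and jointly solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\ \Phi(x)=\E[f(x,y^*(x);\xi)]
\qquad\text{s.t.}\qquad
y^*(x)=\arg\min_{y\in\R^{d_y}}\E[g(x,y;\xi)] .
\end{equation}
The function $g$ is strongly convex in $y$, and the goal is a point with $\|\nabla\Phi(x)\|^2\le\epsilon$.

Gao \cite{gao} proved that this problem admits linear speedup. For $K\lesssim\epsilon^{-1/2}$, the algorithm LocalBSGVR takes $O(\epsilon^{-3/2}/K)$ iterations and $O(1/\epsilon)$ communication rounds. That paper asks whether the Hessian and Jacobian matrices have to be communicated, and its algorithms avoid sending them. They do send the lower-level model $y$ and its momentum in every round. When $x$ is a short list of hyperparameters and $y$ is a large model, these vectors make up almost all of the traffic.

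It is not evident that they are needed. The output lies in $\R^{d_x}$, and homogeneity lets each device compute $y^*(x)$ and the hypergradient from its own samples. One could therefore hope to keep the models private and average only hypergradients. \emph{How much must be said about the lower-level model to obtain a given speedup?}

\subsection{Contribution}
We answer this question up to logarithmic factors. The answer depends on a smoothness order $s\in[1,2]$. The case $s=1$ is the setting of \cite{gao}, and $s=2$ adds one Lipschitz derivative.
\begin{itemize}
\item \textbf{Under the standard assumptions the model must be shared.} A speedup by a factor $S$, between a large constant and $K\le\epsilon^{-1/2}$, costs $\tilde\Theta(S(d_x+d_y)/\sqrt\epsilon)$ bits. The $d_y$ term is necessary even if $f$ is noiseless, $d_x$ is logarithmic, and the lower-level condition number is at most two.
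\item \textbf{Smoothness can replace sharing, up to a sharp threshold.} With communication independent of $d_y$, the best possible speedup is $\Theta(\min\{K,\epsilon^{1/s-1}\})$. A momentum method attains it. For $s=2$ this is linear speedup over the whole range treated in \cite{gao}, and no smaller $s$ suffices for that range.
\item \textbf{Beyond the threshold we find the full trade-off.} A second algorithm shares the model only coarsely and removes the resulting error with short sketches. It matches the lower bound for every $s\in[1,2]$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\toprule
Method & Order & Iterations & Communication involving $d_y$\\
\midrule
LocalBSGVR \cite{gao} & $1$ & $\tilde O(\epsilon^{-3/2}/K)$ & $O(Kd_y/\epsilon)$ reals\\
Algorithm~\ref{alg:private} (Theorem~\ref{thm:private}) & $s$ & $O(\epsilon^{-3/2}/K+\epsilon^{-1/2-1/s})$ & none\\
Algorithm~\ref{alg:shared} (Theorem~\ref{thm:shared}) & $s$ & $\tilde O(\epsilon^{-3/2}/K+\epsilon^{-1/2-1/s}/P)$ & $\tilde O(Pd_y/\sqrt\epsilon)$ bits\\
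Any protocol (Theorem~\ref{thm:lower}) & $s$ & $\Omega(\epsilon^{-3/2}/K+\epsilon^{-1/2-1/s}/P)$ & if $B\le Pd_y/\sqrt\epsilon$\\
\bottomrule
\end{tabular}
\caption{Bounds for $1\le P\le K\le\epsilon^{-1/2}$. An iteration is one oracle call per device. Communication is summed over all devices.}
\end{table}

\section{Related Work}
\subsection{Stochastic Bilevel Optimization}
The variance-reduced estimators SPIDER \cite{spider} and STORM \cite{storm} give $\tilde O(\epsilon^{-3/2})$ complexity on one machine \cite{yang}. The Hessian inverse can be replaced by an auxiliary variable \cite{soba}. Our algorithms use these tools. Oracle lower bounds are usually built from the chains of \cite{carmon,arjevani}; see \cite{kwon,chen} for bilevel versions. In particular, \cite{kwon} studies oracles that are reliable only near $y^*(x)$. These bounds do not involve communication. Our construction is closer to the hidden paths of Vavasis \cite{vavasis}.

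The use of smoothness to reduce bias comes from statistics. It underlies the analysis of one-shot averaging \cite{zdw} and the thresholds for estimating smooth functionals \cite{kz}. The correction in Algorithm~\ref{alg:shared} is a classical one-step estimator, and related debiasing of hypergradients appears in \cite{elkhoury}. Organizing variance reduction on a binary tree is an idea from private optimization \cite{asi}.

\subsection{Federated Learning}
Later federated bilevel methods handle heterogeneous data or use only gradients \cite{fednest,fedmbo,simfbo,zhang}. All of these exchange vectors of dimension $d_y$. The method of \cite{li} keeps a separate lower-level problem on each device, and \cite{gao} points out that its rate has no linear speedup. For identical devices the two formulations coincide. Theorem~\ref{thm:lower} thus shows that, under the assumptions of \cite{gao}, this defect is shared by every method whose communication is independent of $d_y$.

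For single-level problems, \cite{patel} bounds the number of rounds, and \cite{huang,tyurin} give lower bounds for prescribed families of compressors. The closest of these is Tyurin \cite{tyurin}, who treats homogeneous data, zero-respecting algorithms and random sparsification. In these works the transmitted vectors have the dimension of the output. Our question concerns a variable that is not part of the output.

Bounds for arbitrary protocols are known in distributed mean estimation \cite{braverman,barnes}. The first half of our Lemma~\ref{lem:key} follows the Fisher information argument of \cite{barnes}, combined with a logarithmic Sobolev inequality as in \cite{aras}. To our knowledge, no earlier work shows that speedup in \eqref{eq:problem} requires communication growing with $d_y$, or identifies the smoothness that removes this requirement.

\section{Preliminaries}
\paragraph{Assumptions.} A sample $\xi$ contains both upper-level and lower-level data, and omitting $\xi$ denotes the expectation. Norms are Euclidean or operator norms. The first three assumptions are those of \cite{gao}, with the initial errors made explicit.
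\begin{assumption}\label{as:1}
Each $g(x,\cdot\,;\xi)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
Each $f(\cdot\,;\xi)$ is $L_0$-Lipschitz. The gradients $\nabla f(\cdot\,;\xi)$ and $\nabla g(\cdot\,;\xi)$ are $L_1$-Lipschitz. The matrices $\nabla^2_{xy}g(\cdot\,;\xi)$ and $\nabla^2_{yy}g(\cdot\,;\xi)$ are $L_2$-Lipschitz.
\end{assumption}
\begin{assumption}
$\E\|\nabla g(x,y;\xi)-\nabla g(x,y)\|^2\le\sigma^2$. Both $\Phi(0)-\inf\Phi$ and $\|y^*(0)\|$ are at most $\Delta$.
\end{assumption}
\begin{assumption}[order $s$]\label{as:4}
If $1<s\le2$, then $\nabla^2f(\cdot\,;\xi)$ and $\nabla^3g(\cdot\,;\xi)$ exist and are $(s-1)$-H\"older with constant $L_3$. If $s=1$, nothing more is assumed.
\end{assumption}
Let $\mathcal F_s$ be the class of problems satisfying Assumptions~\ref{as:1}--\ref{as:4}. All parameters are fixed positive numbers, with $L_1\ge2\mu$. Constants $c,C$ and those in $O(\cdot)$ may depend on these parameters, but not on $\epsilon,K,B,d_x,d_y$. Tildes hide powers of $\log(1/\epsilon)$, and $\epsilon$ is always below a small constant. A bar denotes the average over devices. We write $\dir(v)=v/\|v\|$, with $\dir(0)=0$. We fix a $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$.

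\paragraph{Stochastic Hypergradient.} Let $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Then $\|v^*\|\le L_0/\mu$ and $\nabla\Phi=\nabla_xf-\nabla^2_{xy}g\,v^*$. We truncate $v$ smoothly by
\[
\psi(v)=\dir(v)\int_0^{\|v\|}\phi(1+L_0/\mu-t)\,dt .
\]
For a small constant $\lambda>0$, write $w=(y,\lambda v)$ and define
\begin{align*}
D(x,w;\xi)&=\nabla_xf-\nabla^2_{xy}g\,\psi(v),\\
H(x,w;\xi)&=\Big(y-\tfrac1{L_1}\nabla_yg,\ \ \lambda\big[\psi(v)-\tfrac1{L_1}(\nabla^2_{yy}g\,\psi(v)-\nabla_yf)\big]\Big),
\end{align*}
where the derivatives are taken at $(x,y;\xi)$. Put $R=H-w$ and $M=(D,R)$. For the mean maps, let $A=\partial_wD\,(I-\partial_wH)^{-1}$ if $s>1$, and $A=0$ if $s=1$.

\begin{lemma}\label{lem:fixed}
Each $M(\cdot\,;\xi)$ is $C$-Lipschitz, and $M$ has variance at most $C$. Each $H(x,\cdot\,;\xi)$ is a contraction with factor $q=1-\mu/(2L_1)$. The fixed point of the mean map is $w^*(x)=(y^*(x),\lambda v^*(x))$. Both $w^*$ and $\nabla\Phi$ are $C$-Lipschitz, and $\nabla\Phi$ is bounded. The map $A$ is bounded and $(s-1)$-H\"older, and
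\begin{equation}\label{eq:onestep}
\|D(x,w)+A(x,w^*(x))R(x,w)-\nabla\Phi(x)\|\le C\|w-w^*(x)\|^s .
\end{equation}
\end{lemma}

\paragraph{Protocols.} A protocol runs for $T$ synchronous iterations. In each one, every device chooses a point and one of its own samples, new or previously used. It receives the values and all existing derivatives of $f(\cdot\,;\xi)$ and $g(\cdot\,;\xi)$ at that point.

Between iterations the devices write bits on a public board, with unlimited interaction. The board and a shared random seed determine who writes next and when the next iteration starts. At most $B$ bits are written in total. Thus uploads are counted, and the server's broadcasts are free. Local computation is unrestricted.

Device 1 outputs $\hat x$. The protocol \emph{solves} $\mathcal F_s$ if $\Pr(\|\nabla\Phi(\hat x)\|^2\le\epsilon)\ge1/2$ for every problem in the class. Let $T^*_s(K,B)$ be the least $T$ for which this is possible. By Markov's inequality, our lower bounds also apply to the criterion $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon/2$.

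\section{Speedup and Communication in Federated Bilevel Optimization}
\subsection{A Lower Bound for All Protocols}
\begin{theorem}\label{thm:lower}
Let $s\in[1,2]$, $K\ge1$, $B\ge0$ and $d_x,d_y\ge C\log(K/\epsilon)$. Then
\begin{equation}
T_s^*(K,B)\ \ge\ c\max\left\{\frac{\epsilon^{-1/2-1/s}}{\min\{K,\,1+B\sqrt\epsilon/d_y\}},\ \frac{\epsilon^{-3/2}}{\min\{K,\,1+B\sqrt\epsilon/d_x\}}\right\}.
\end{equation}
The first bound holds even for problems with deterministic $f$ and $\mu I\preceq\nabla^2_{yy}g\preceq2\mu I$.
\end{theorem}
The hard problem has $\Theta(\epsilon^{-1/2})$ consecutive stages. In each stage, $y^*$ is a random vector whose length is of order $r=\epsilon^{1/(2s)}$. The direction of the next stage appears in $f$ only for $y$ in a small ball around this vector. Smoothness of order $s$ allows this, because the hidden term has height about $r\sqrt\epsilon=r^{1+s}$. One device needs $r^{-2}$ samples to find the ball, and finding it $P$ times faster takes $\Omega(Pd_y)$ bits.

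\begin{remark}
For $s=1$ and $B\le d_y/\sqrt\epsilon$, the bound is $\Omega(\epsilon^{-3/2})$. The additional devices then improve the running time by at most a constant factor.
\end{remark}

\subsection{Momentum with Private Lower-Level Models}
In Algorithm~\ref{alg:private}, all devices follow the same path in $x$, and each tracks $w^*$ with its own STORM estimator. Only hypergradient estimates are sent. By \eqref{eq:onestep}, the part of their error that is linear in the noise averages out. The tracking error of an individual device enters only through its $s$-th power.

Both of our algorithms use a step $\eta=2^{-h}=\Theta(\sqrt\epsilon)$ and $J=\eta^{-2}$ outer steps. Messages are rounded as described in Appendix~\ref{app:common}.

\begin{algorithm}[h]
\caption{Private models}\label{alg:private}
\begin{algorithmic}[1]
\REQUIRE $p=\lceil\max\{1/(K\eta),\eta^{1-2/s}\}\rceil$, $\alpha=\eta/p$, $x_0=0$, $w_0^k=0$.
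\STATE Each device $k$ sets $m_0^k=(u_0^k,r_0^k)=M(0,0;\xi)$ with its own sample.
\FOR{$t=0,\dots,Jp-1$, on every device $k$}
\STATE If $t=jp$ for an integer $j$, send $u_t^k$ and set $G_j=\bar u_t$.
\STATE $x_{t+1}=x_t-\alpha\dir(G_{\lfloor t/p\rfloor})$ and $w^k_{t+1}=w^k_t+r^k_t$.
\STATE With a fresh $\xi$, set $m^k_{t+1}=(u^k_{t+1},r^k_{t+1})=M(x_{t+1},w^k_{t+1};\xi)+(1-\alpha)\big(m^k_t-M(x_t,w^k_t;\xi)\big)$.
\ENDFOR
\RETURN $x_{jp}$ for a uniform $j\in\{0,\dots,J-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:private}
For every $s\in[1,2]$ and $K\ge1$, Algorithm~\ref{alg:private} solves $\mathcal F_s$ in $O(1/\epsilon)$ communication rounds, with
\[
T=O\big(\epsilon^{-3/2}/K+\epsilon^{-1/2-1/s}\big),\qquad B=O\big(Kd_x\epsilon^{-1}\log(1/\epsilon)\big).
\]
\end{theorem}
Together with Theorem~\ref{thm:lower}, this gives a rate that is tight up to constants.
\begin{corollary}
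If $d_x,d_y\ge C\log(K/\epsilon)$ and $CKd_x\epsilon^{-1}\log(1/\epsilon)\le B\le d_y/\sqrt\epsilon$, then
\[
T_s^*(K,B)=\Theta\Big(\frac{\epsilon^{-3/2}}{\min\{K,\epsilon^{1/s-1}\}}\Big).
\]
\end{corollary}
\begin{remark}
For $s=2$ and $K\le\epsilon^{-1/2}$, Algorithm~\ref{alg:private} has the iteration and round complexity of LocalBSGVR, with messages of dimension $d_x$ instead of $d_x+d_y$. It uses only gradients and Hessian-vector products. The additional derivative appears only in the analysis.
\end{remark}

\subsection{Variance Reduction with Partially Shared Models}
To pass the threshold, we let up to $P$ devices pool their samples, where $P\le K$ is a power of two. Give the outer index $j$ the length $\rho_j=\eta\gcd(j,2^h)\in[\eta,1]$. If $\rho_j<1$, its parent is $j^-=j-\rho_j/\eta$. If $\rho_j=1$, all terms indexed by $j^-$ are omitted. We call $j$ \emph{public} if $P\rho_j\ge2$.

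Algorithm~\ref{alg:shared} keeps two estimates of $M$ on each device. The estimate $\tilde m^k$ uses the shared information and steers $w^k$ to accuracy $\eta^{1/s}$. The estimate $m^k$ uses only the samples of device $k$, and its average over devices has accuracy $\eta$. To apply \eqref{eq:onestep} we need $A\bar r$, where $\bar r$ is the average residual. Since $A$ has only $d_x$ rows, a sketch of $\bar r$ whose size is independent of $d_y$ is enough.

Device $k$ estimates $A$ from $Q=\lceil\log\eta/\log q\rceil$ fresh samples by
\begin{equation}\label{eq:neumann}
A^k_j=\partial_wD(\xi_0)\sum_{i=0}^{Q-1}\partial_wH(\xi_i)\cdots\partial_wH(\xi_1).
\end{equation}
All derivatives are taken at $(x_j,w_j^k)$, and the term $i=0$ is the identity. Applying $A_j^k$ to a vector takes $Q$ directional derivatives.

\begin{algorithm}[h]
\caption{Partially shared models}\label{alg:shared}
\begin{algorithmic}[1]
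\REQUIRE $x_0=0$, $w_0^k=0$, a large constant $\Gamma$, the least power of two $n\ge h\max\{\eta^{-2}/K,\ \eta^{-2/s}/P\}$.
\FOR{$j=0,\dots,J-1$, on every device $k$}
\STATE If $j$ is public, device 1 sends $w_j^1$, and every device resets $w_j^k$ to the transmitted value.
\STATE Let $\delta_j^k$ be the average of $M(x_j,w_j^k;\xi)-M(x_{j^-},w^k_{j^-};\xi)$ over $n\rho_j$ fresh samples.
\STATE If $j$ is public, devices $1,\dots,P\rho_j$ send their $\delta_j$, and $\tilde\delta_j^k$ is the average. Otherwise $\tilde\delta^k_j=\delta^k_j$.
\STATE $m_j^k=(u_j^k,r_j^k)=m^k_{j^-}+\delta_j^k$ and $\tilde m_j^k=(\tilde u_j^k,\tilde r_j^k)=\tilde m^k_{j^-}+\tilde\delta_j^k$.
\STATE Draw a shared matrix $S_j\in\R^{Kd_x\times2d_y}$ with independent $\mathcal N(0,1/(Kd_x))$ entries. Send $S_jr_j^k$.
\STATE Send $u_j^k+A_j^kS_j^\top(S_j\bar r_j)$, and let $G_j$ be the average of these vectors.
\STATE $x_{j+1}=x_j-\eta\dir(G_j)$ and $w^k_{j+1}=w_j^k+\Gamma\eta\dir(\tilde r_j^k)$.
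\ENDFOR
\RETURN $x_j$ for a uniform $j\in\{0,\dots,J-1\}$.
\end{algorithmic}
\end{algorithm}

For $s=1$ we use a simpler version, in which lines 6 and 7 are replaced by $G_j=\tilde u_j^1$. The message and the reset in line 2 then include $x_j$. Devices other than the first work only when line 4 asks them for a message.

\begin{theorem}\label{thm:shared}
Let $s\in[1,2]$ and $P\le K\le\epsilon^{-1/2}$. Algorithm~\ref{alg:shared} solves $\mathcal F_s$ with
\[
T=O\Big(\Big(\frac{\epsilon^{-3/2}}K+\frac{\epsilon^{-1/2-1/s}}P\Big)\log^2\frac1\epsilon\Big),\qquad
B=O\Big(\frac{(P-1)(d_x+d_y)}{\sqrt\epsilon}\log^2\frac1\epsilon\Big)+B_0 .
\]
Here $B_0=0$ for $s=1$, and $B_0=O(K^2d_x\epsilon^{-1}\log(1/\epsilon))$ for $s>1$.
\end{theorem}
Taking the largest power of two $P\le K$ that fits the budget, and comparing with Theorem~\ref{thm:lower}, gives the optimal trade-off.
\begin{corollary}
Let $K\le\epsilon^{-1/2}$ and $d_x,d_y\ge C\log(1/\epsilon)$. For every $B\ge0$,
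\begin{equation}
T_1^*(K,B)=\tilde\Theta\Big(\frac{\epsilon^{-3/2}}{\min\{K,\ 1+B\sqrt\epsilon/(d_x+d_y)\}}\Big).
\end{equation}
For every $s\in[1,2]$ and $B\ge CK^2d_x\epsilon^{-1}\log(1/\epsilon)$,
\begin{equation}
T_s^*(K,B)=\tilde\Theta\Big(\frac{\epsilon^{-3/2}}K+\frac{\epsilon^{-1/2-1/s}}{1+B\sqrt\epsilon/d_y}\Big).
\end{equation}
\end{corollary}
\begin{remark}
Once $K$ is well above $\epsilon^{1/s-1}$, linear speedup costs the equivalent of $K\epsilon^{1/2-1/s}$ transmissions of the model, up to logarithmic factors in time and communication. For $s=1$ this is $K/\sqrt\epsilon$, compared with $K/\epsilon$ for LocalBSGVR.
\end{remark}

\section{Conclusion}
Under the standard assumptions, speedup in homogeneous federated bilevel optimization requires communication proportional to the size of the lower-level model. One more derivative removes this requirement for up to $\epsilon^{-1/2}$ devices, and our bounds describe the transition between the two cases. We have not optimized the dependence on the condition number, the overhead in $d_x$ for $s>1$, or the cost when downloads are charged separately to each device.

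\appendix
\section{Proof of Theorem~\ref{thm:lower}}
Symbols introduced in this appendix are unrelated to those used in the algorithms.

\subsection{Finding One Key}
A \emph{key} of size $m$ is the unit vector $\theta=m^{-1/2}(\cos\alpha_j,\sin\alpha_j)_{j\le m}\in\R^{2m}$, where the angles $\alpha_j$ are independent and uniform. A vector $v$ \emph{points at} $\theta$ if $\langle v,\theta\rangle>\|v\|/2$. For fixed $v$, Hoeffding's inequality gives
\begin{equation}\label{eq:guess}
\Pr(v\text{ points at }\theta)\le e^{-m/8}.
\end{equation}
A \emph{copy of $\theta$ of strength} $\rho\le1/2$ is a vector $Z\in\{\pm m^{-1/2}\}^{2m}$ that, given $\theta$, has independent coordinates and mean $\rho\theta$. Note that $\|Z\|=\sqrt2$.

\begin{lemma}\label{lem:key}
There are absolute constants $c_0,C_0>0$ with the following property. Each of $K$ devices holds $n\ge0$ copies of $\theta$ of strength $\rho$, all independent given $\theta$. The devices write at most $b$ bits on the board. Each then lists at most $n+1$ vectors, using the board and its own data. If
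\[
n\rho^2\min\{K,1+b/m\}\le c_0\qquad\text{and}\qquad m\ge C_0\log(2K(n+1)),
\]
then the probability that some listed vector points at $\theta$ is at most $1/10$.
\end{lemma}
\begin{proof}
Fix the random seeds. Let $X_k$ be the data of device $k$, let $\Pi$ be the transcript, and let $P_\theta$ denote probability given $\theta$. Each event $\{\Pi=\pi\}$ is a product set $\prod_kA_{k,\pi}$. Hence, given $\theta$ and $\Pi$, the $X_k$ are independent with laws $P_\theta(\cdot\mid A_{k,\Pi})$.

\emph{Step 1: the transcript.} Fix $\theta$ and let $s_k=\nabla_\alpha\log P_\theta(X_k)$. For a unit vector $e\in\R^m$, the variable $\langle e,s_k\rangle$ is a sum of independent centered terms. For each $j$ there are $2n$ of them, each bounded by $2\rho|e_j|$. Thus $\E\exp(\lambda\langle e,s_k\rangle)\le\exp(4n\rho^2\lambda^2)$ and $\E\|s_k\|^2\le8mn\rho^2$. For any event $A$, Jensen's inequality gives
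\[
\lambda\,\E[\langle e,s_k\rangle\mid A]\le4n\rho^2\lambda^2+\log(1/P_\theta(A)).
\]
Optimizing over $\lambda$ and $e$ yields $\|\E[s_k\mid A]\|^2\le16n\rho^2\log(1/P_\theta(A))$.

The score of $\Pi$ is $\sum_k\E[s_k\mid\Pi]$. Its summands are orthogonal, since conditional independence gives $\E\langle\E[s_k\mid\Pi],\E[s_l\mid\Pi]\rangle=\E\langle s_k,s_l\rangle=0$ for $k\ne l$. Moreover, $\sum_k\log(1/P_\theta(A_{k,\Pi}))=\log(1/P_\theta(\Pi))$ has mean at most $b$. Therefore
\[
\E\|\nabla_\alpha\log P_\theta(\Pi)\|^2\le16n\rho^2\min\{b,Km\}\le16c_0m .
\]
The uniform measure on $(\R/2\pi\mathbb Z)^m$ satisfies $\operatorname{Ent}(\varphi^2)\le2\E\|\nabla\varphi\|^2$, by \cite{weissler} and tensorization. Apply this to $\varphi=\sqrt{P_\theta(\pi)}$ and sum over $\pi$. We obtain $I(\theta;\Pi)\le8c_0m$.

Let $\bar P$ be the marginal law of $\Pi$, and put $\iota=\log(P_\theta(\Pi)/\bar P(\Pi))$. Then $\E\iota=I(\theta;\Pi)$ and $\E\iota_-\le\E e^{-\iota}\le1$. For suitable $c_0$ and $C_0$ it follows that
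\[
\Pr(\iota>m/32)\le256c_0+32/m\le1/20 .
\]

\emph{Step 2: the private lists.} Let $P_0$ be the uniform law on the data of one device, and put
\[
\Lambda_k=\frac{P_\theta(X_k)}{P_0(X_k)},\qquad
\Lambda_k'=\frac{P_0(A_{k,\Pi})}{P_\theta(A_{k,\Pi})}=\E[\Lambda_k^{-1}\mid\theta,\Pi].
\]
A sign with mean $a$ contributes the factor $1+a^2$ to $\E[\Lambda_k\mid\theta]$. So $\E\Lambda_k\le e^{n\rho^2m}\le e^{m/64}$, while $\E\Lambda_k'=1$. Each of these two variables exceeds $e^{m/32}$ with probability at most $e^{-m/64}$.

Consider the reference law under which $\Pi\sim\bar P$, $X_k\sim P_0(\cdot\mid A_{k,\Pi})$, and $\theta$ is an independent key. The true law of $(\theta,\Pi,X_k)$ has density $e^\iota\Lambda_k\Lambda'_k$ with respect to it. Under the reference law, \eqref{eq:guess} applies to every vector listed by device $k$. The event $\{\iota>m/32\}$ is the same for all $k$, so it is counted only once. The probability in the lemma is therefore at most
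\[
\tfrac1{20}+K\big(2e^{-m/64}+(n+1)e^{3m/32-m/8}\big)\le\tfrac1{10}.\qedhere
\]
\end{proof}

\subsection{A Chain of Hidden Wells}
Write $x=(t,z)\in\R\times\R^{d_x-1}$. Fix $r\in(0,1]$ and unit vectors $u_1,\dots,u_N\in\R^{d_x-1}$. Stage $i$ has the local coordinates and the cone
\[
\tau_i=t-7i,\qquad z_i=z-18\sum_{j<i}u_j,\qquad \mathcal C_i=\{x:\ z_i\text{ points at }u_i\}.
\]
As $t$ increases, well $i$ appears at $z_i=ru_i$, on the flat bottom of well $i-1$. It then grows inside $\mathcal C_i$ while well $i-1$ is filled in. Formally, let
\begin{gather*}
\ell(\tau)=(1-\phi(\tau-2))(r+\tau)+18\phi(\tau-2),\qquad \varrho_i=\|z_i/\ell(\tau_i)-u_i\|,\\
W_i=\phi(3-8\varrho_i),\qquad \tilde W_i=\phi(4-8\varrho_i),\qquad \gamma_i=2\tau_i\phi(8\tau_i/r),\qquad \beta_i=\phi(\tau_i-1).
\end{gather*}
Define
\[
V_0=(1-\beta_1)(2t-\gamma_1),\qquad
V_i=(1-\beta_{i+1})\big[14i\,\beta_i\tilde W_i+(\gamma_i-\gamma_{i+1})W_i\big]\quad(1\le i\le N),
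\]
where $V_i=0$ for $\tau_i\le0$ if $i\ge1$. These functions are smooth. For $i\ge1$, the support of $V_i$ lies in $\{0\le\tau_i\le9,\ \varrho_i\le1/2\}\subset\mathcal C_i$.

We also add a slope leading to the place where each well appears. Put
\[
\chi_i=\phi(2-|\tau_i|)\,\phi(11-\|z_i\|),\qquad S_i=\sqrt{r^2+\|z_i\|^2},\qquad G_i=\frac{\|z_i-ru_i\|^2}{S_i}=S_i-\frac{2r\langle u_i,z_i\rangle}{S_i}.
\]
For a small absolute constant $\kappa>0$, let
\begin{equation}\label{eq:F}
F_0=t-\sum_{i=0}^NV_i,\qquad F=F_0+\kappa\sum_{i=1}^N\chi_i(G_i-14)+\frac\kappa{100}\sqrt{1+\|z\|^2}.
\end{equation}
Finally, set $J_i=2\kappa r\chi_iz_i/S_i$ and $F^\circ=F+\sum_i\langle u_i,J_i\rangle$. Thus $F^\circ$ is \eqref{eq:F} with $G_i$ replaced by $S_i$.

\begin{lemma}\label{lem:chain}
The following hold with absolute constants.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le CN$.
\item[(b)] $F^\circ=F_1+F_2$, where $\|\nabla^jF_1\|\le CN$ and $\|\nabla^jF_2\|\le Cr^{1-j}$ for $j=1,2,3$. The $J_i$ have disjoint supports, and $\|\nabla^jJ_i\|\le Cr^{1-j}$ for $j=0,\dots,3$.
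\item[(c)] $\|\nabla F(x)\|\ge c_1>0$ for every $x\notin\mathcal C_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $F(0)\le1$, and $F_0=-t$ for $t\le7$. For $t\ge7$, at most two of the $V_i$ are nonzero, and each is at most $14N+18$. The remaining terms of $F$ sum to at least $-14\kappa$.

(b) Let $F_1$ collect the terms containing $\tilde W_i$. They are nonzero only where $\ell(\tau_i)\ge1$, so their derivatives are $O(N)$. For $0\le\tau_i\le9$ we have $r\le\ell\le18$, $|\gamma_i^{(j)}|\le C\ell^{1-j}$ and $\|\nabla^jW_i\|\le C\ell^{-j}$. The product rule gives $\|\nabla^j(\gamma_iW_i)\|\le C\ell^{1-j}\le Cr^{1-j}$ for $j\ge1$. The term $\gamma_{i+1}W_i$ occurs only where $\ell=18$, and it and $V_0$ obey the same bound. Next, $S_i$ and $rz_i/S_i$ have the form $r\omega(z_i/r)$, where $\omega$ has bounded derivatives of orders one to three. In the second case $\omega$ itself is bounded. Multiplication by the cutoffs preserves the stated bounds. Norms are differentiated only away from zero, so no constant depends on the dimension.

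(c) We have $\|\nabla(F-F_0)\|\le C\kappa$. Hence, for small $\kappa$, the claim holds wherever $\|\nabla F_0\|$ is at least an absolute constant. This covers $t\le7$, where $F_0=-t$. It also covers $t\ge7(N+1)$, where $F_0=t$ outside the support of $V_N$.

Now let $\tau=\tau_i\in[0,7]$ with $1\le i\le N$. Only $V_{i-1}$ and $V_i$ contribute. For $i\ge2$ we have $\varrho_{i-1}=\|z_i\|/18$. So $V_{i-1}$ is a nonincreasing function of $\|z_i\|$, it vanishes for $\|z_i\|\ge9$, and
\begin{equation}\label{eq:floor}
V_{i-1}=(1-\beta_i)(2t-\gamma_i)\qquad\text{if }\|z_i\|\le9/2\text{ or }\tau\ge2 .
\end{equation}
For $i=1$, this formula holds for all $z$.

\emph{Case 1: $\tau\ge r/8$.} Here $\gamma_i=2\tau$, and $V_{i-1}$ is $1-\beta_i$ times a nonnegative function of $z$. If $\varrho_i\ge1/2$, then $\nabla V_i=0$, and hence $\partial_tF_0\ge1$.

If $\varrho_i<1/2$, then \eqref{eq:floor} applies, because $\ell\le3$ for $\tau\le2$. Thus
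\[
F_0=t-14i+14i\,\beta_i(1-\tilde W_i)-2\tau W_i .
\]
The vector $(1,\ell'z_i/\ell)$ has bounded length, and $W_i$ and $\tilde W_i$ have zero derivative along it. The derivative of $F_0$ along it is
\[
1+14i\,\beta_i'(1-\tilde W_i)-2W_i .
\]
This is at least $1/2$ if $W_i\le1/4$. Wherever $W_i>0$ we have $\tilde W_i=1$, so it is at most $-1/2$ if $W_i\ge3/4$. If $1/4<W_i<3/4$, then $\|\nabla_zF_0\|=16(\tau/\ell)\phi'(3-8\varrho_i)\ge c$, since $\tau/\ell\ge1/9$.

\emph{Case 2: $0\le\tau<r/8$.} Here $\beta_i=0$ and $F_0=t-V_{i-1}-\gamma_iW_i$. Put $\delta=\|z_i-ru_i\|$. If $\delta\le r/8$, then $\varrho_i\le1/4$, and \eqref{eq:floor} gives $\partial_tF_0=-1$. If $i\ge2$ and $\|z_i\|\ge9$, then $\partial_tF_0=1$.

At the remaining points, differentiate in the $z$-direction $e=(z_i-ru_i)/\delta$. As a function of $z$, each of $V_{i-1}$, $W_i$ and $\chi_i$ has convex superlevel sets and is maximal at $z_i=ru_i$. So each is nonincreasing along $e$, which gives $\partial_eF_0\ge0$ and $\partial_e\chi_i\le0$. Also
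\[
\partial_eG_i=\frac\delta{S_i}\Big(2-\frac{\langle z_i,z_i-ru_i\rangle}{S_i^2}\Big)\ge\frac\delta{2S_i}\ge\frac\delta{2(2r+\delta)}\ge\frac1{34}.
\]
On the support of $\chi_i$ we have $G_i\le\sqrt{122}+2<14$. Therefore
\[
\partial_eF\ge\frac{\kappa\chi_i}{34}+\frac\kappa{100}\,\frac{\langle z,e\rangle}{\sqrt{1+\|z\|^2}} .
\]
If $\|z_i\|\le9$, then $\chi_i=1$ and the right side is at least $\kappa/200$. Otherwise $i=1$ and $\|z\|>9$. Then $\langle z,e\rangle\ge\|z\|-2$, and the same bound holds.
\end{proof}

\subsection{Two Hard Problems}
Let $u_1,\dots,u_N$ be independent keys of size $m_x=\lfloor(d_x-1)/2\rfloor$. Let $\theta_1,\dots,\theta_N$ be further independent keys of size $m_y=\lfloor d_y/2\rfloor$. Keys and copies are padded with a zero coordinate if necessary. Choose a small constant $\nu$, then a small constant $c_2$, and put
\[
a=2\sqrt\epsilon/c_1,\qquad N=\lfloor c_2/a\rfloor .
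\]
A sample is a tuple $\xi=(Z_1,\dots,Z_N)$ whose components are independent given the keys.

\paragraph{Problem Y.} Let $r=\rho=(a/c_2)^{1/s}$, and let $Z_i$ be a copy of $\theta_i$ of strength $\rho$. With $\tilde\chi_i=\phi(3-|\tau_i|)\phi(12-\|z_i\|)$, define
\begin{align*}
f(x,y)&=aF^\circ(x)-a\sum_i\phi\Big(2-4\Big\|\frac y{\nu r}-\theta_i\Big\|\Big)\langle u_i,J_i(x)\rangle,\\
g(x,y;\xi)&=\frac{3\mu}2\Big[\frac12\|y\|^2-\nu\,\phi(2-\|y\|)\sum_i\tilde\chi_i(x)\langle Z_i,y\rangle\Big].
\end{align*}
The $\tilde\chi_i$ have disjoint supports, so the second term in the bracket has derivatives of orders one to four bounded by $C\nu$. For small $\nu$, the function $g$ therefore satisfies all assumptions, and $\mu I\preceq\nabla^2_{yy}g\preceq2\mu I$. The first-order condition gives $y^*(x)=\nu r\sum_i\tilde\chi_i(x)\theta_i$. In particular $y^*(0)=0$, and $y^*=\nu r\theta_i$ on the support of $J_i$. Hence $\Phi=aF$.

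By Lemma~\ref{lem:chain}(b), $f$ is the sum of two functions whose $j$-th derivatives, for $j=1,2,3$, are bounded by $CaN$ and $Car^{1-j}$ respectively. Here $C$ depends on $\nu$. Over a distance $\delta$, the Hessian of the second function changes by at most
\[
C(a/r)\min\{1,\delta/r\}\le Car^{-s}\delta^{s-1}.
\]
Now $aN\le c_2$ and $a\le a/r\le ar^{-s}=c_2$. So $\|\nabla f\|$, $\|\nabla^2f\|$, the H\"older constant of $\nabla^2f$ and the initial gap are all $O(c_2)$. For small $c_2$, the problem belongs to $\mathcal F_s$.

\paragraph{Problem X.} Let $r=1$ and $\rho=a/\nu$, and let $Z_i$ be a copy of $u_i$ of strength $\rho$. Define
\[
f(x,y;\xi)=aF^\circ(x)-\nu\sum_i\langle Z_i,J_i(x)\rangle,\qquad g(x,y)=\frac\mu2\|y\|^2 .
\]
Again $\Phi=aF$. The first three derivatives of $f(\cdot\,;\xi)$ are $O(c_2+\nu)$, so this problem also belongs to $\mathcal F_s$.

In both problems, Lemma~\ref{lem:chain}(c) shows that a successful output must lie in $\mathcal C_N$.

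\subsection{Completing the Proof}
Let $m=m_y$ for Problem Y and $m=m_x$ for Problem X. Set
\[
b=\lfloor4B/N\rfloor,\qquad n=\Big\lfloor\frac{c_0}{\rho^2\min\{K,1+b/m\}}\Big\rfloor .
\]
We show that a protocol with $T\le N(n+1)/4$ succeeds with probability at most $3/8$, on average over the keys. Some fixed choice of keys then defeats it. This proves the theorem, because $N\asymp\epsilon^{-1/2}$, while $\rho^2\asymp\epsilon^{1/s}$ in Problem Y and $\rho^2\asymp\epsilon$ in Problem X.

Treat the output as a query $(\hat x,0)$ in iteration $T+1$. Say that a query $(x,y)$ \emph{hits} $i$ if $x\in\mathcal C_i$ or, in Problem Y, if $y$ points at $\theta_i$.

Suppose that a query hits no index $j\ge i$. The supports of $V_j$, $\chi_{j+1}$ and $\tilde\chi_{j+1}$ are closed subsets of $\mathcal C_j$. For the last two, this holds because every vector within distance $12$ of $18u_j$ points at $u_j$. Likewise, the $j$-th cutoff in $y$ is supported on vectors that point at $\theta_j$. So all terms containing one of these factors with $j\ge i$ vanish near the query. Call the answer computed with those terms deleted the \emph{level-$i$ answer}. It depends only on $(u_j,\theta_j)_{j<i}$ and on the components $Z_1,\dots,Z_i$ of the sample.

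Define an \emph{ideal run} with a level that starts at $1$. In each iteration, once the queries have been chosen, the level increases by one if some query hits the current level. All queries are then answered at the resulting level. Level $N+1$ gives the true answers.

Call the ideal run \emph{lucky} if a query chosen at some level $i$ hits an index $j>i$. The run up to the moment it reaches level $j$ does not depend on $(u_j,\theta_j)$, and neither does the apex of $\mathcal C_j$. By \eqref{eq:guess}, the run is lucky with probability at most
\[
NK(T+1)(e^{-m_x/8}+e^{-m_y/8})\le1/8 .
\]
Here we used $T\le C\epsilon^{-3/2}$ and the assumption on the dimensions. If the run is not lucky, it coincides with the real run, and success requires reaching level $N+1$.

Stage $i$ is the part of the ideal run during which the level is $i$. Call it \emph{cheap} if it is completed with at most $n$ answers per device and at most $b$ bits. We claim that each stage is cheap with probability at most $1/8$.

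To see this, condition on all randomness except the key copied by the $Z_i$ and the $i$-th components of the samples. This determines the run before stage $i$. If that stage is reached, continue with the level frozen at $i$. Stop before any device receives an $(n+1)$-st answer in this stage, or before a $(b+1)$-st bit is written in it. No $i$-th component was used earlier. Hence the $i$-th components of the distinct samples that a device now touches, taken in order, are independent copies of the key. This remains true when old samples are reused.

The frozen run is thus a protocol of the kind in Lemma~\ref{lem:key}. Its lists consist of the vectors $y$ of the queries in Problem Y, and of the vectors $z_i$ in Problem X. One of them points at the key with probability at most $1/10$. In Problem Y, the stage can also end through a query in $\mathcal C_i$. The frozen run there does not depend on $u_i$, so averaging over $u_i$ bounds this probability by $K(n+1)e^{-m_x/8}\le1/40$. The claim follows.

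Finally, at most $N/4$ stages use more than $n$ answers per device, and at most $N/4$ stages use more than $b$ bits. Reaching level $N+1$ therefore requires at least $N/2$ cheap stages. Their expected number is at most $N/8$, so this has probability at most $1/4$. Adding the probability of a lucky run gives $3/8$. \qed

\section{Proofs of the Upper Bounds}
\subsection{Proof of Lemma~\ref{lem:fixed}}
The map $\psi$ is bounded and $1$-Lipschitz, has bounded second derivative, and is the identity on the ball of radius $L_0/\mu$. Hence $M(\cdot\,;\xi)$ is Lipschitz. All its random terms are bounded except $\nabla_yg/L_1$, whose variance is bounded.

Since $\mu I\preceq\nabla^2_{yy}g\preceq L_1I$, a change $(\delta y,\lambda\,\delta v)$ in $w$ changes the two components of $H$ by at most
\[
(1-\mu/L_1)\|\delta y\|\qquad\text{and}\qquad(1-\mu/L_1)\lambda\|\delta v\|+C'\lambda\|\delta y\| ,
\]
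where $C'$ does not depend on $\lambda$. The choice $\lambda=\mu/(2L_1C')$ gives the contraction. Substitution shows that $H(x,w^*)=w^*$ and $D(x,w^*)=\nabla\Phi(x)$. The contraction yields $\|w^*(x)-w^*(x')\|\le C\|x-x'\|/(1-q)$. Since $D$ is bounded and Lipschitz, so is $\nabla\Phi$.

For $s=1$, inequality \eqref{eq:onestep} is the Lipschitz property of $D$. For $s>1$, the derivative $\partial_wM(\cdot\,;\xi)$ is a sum of products of bounded $(s-1)$-H\"older maps. Since $\|\partial_wH\|\le q$, the map $A$ is bounded and H\"older too. With $d=w-w^*$, expansion at $w^*$ gives
\[
D=\nabla\Phi+\partial_wD\,d+O(\|d\|^s),\qquad R=-(I-\partial_wH)\,d+O(\|d\|^s).
\]
The linear terms cancel in \eqref{eq:onestep}. \qed

We record two further consequences of the contraction. For $d=w-w^*(x)$,
\begin{equation}\label{eq:mono}
\langle R(x,w),d\rangle\le-(1-q)\|d\|^2,\qquad(1-q)\|d\|\le\|R(x,w)\|\le2\|d\| .
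\end{equation}

\subsection{Rounding and Descent}\label{app:common}
As in \cite{qsgd}, a message $v\in\R^d$ is rounded without bias, independently in each coordinate, to the grid $\eta^2d^{-1/2}\mathbb Z^d$. It is then written in an Elias code. The rounding error is centered, has norm at most $\eta^2$, and has covariance at most $(\eta^4/d)I$. By concavity, the expected code length is $O(d\log(2+\E\|v\|/\eta^2))$. All messages below have $\E\|v\|\le C/\eta$, so this length is $O(dh)$. We abort if the total length would exceed four times the bound on its expectation. This has probability at most $1/4$, and we analyze the run without aborting.

In both algorithms the outer iterate $X_j$ moves by $-\eta\dir(G_j)$, followed by a rounding of size at most $\eta^2$ in one case. Since $\nabla\Phi$ is bounded and Lipschitz, the usual inequality for normalized steps \cite{mehta} gives
\[
\Phi(X_{j+1})\le\Phi(X_j)-\eta\|\nabla\Phi(X_j)\|+2\eta\|G_j-\nabla\Phi(X_j)\|+C\eta^2 .
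\]
Write $\langle Y_j\rangle=J^{-1}\sum_{j<J}\E Y_j$. It suffices to prove
\begin{equation}\label{eq:goal}
\big\langle\|G_j-\nabla\Phi(X_j)\|\big\rangle\le C\eta .
\end{equation}
Indeed, summing then gives $\E\|\nabla\Phi(\hat x)\|\le\Delta/(J\eta)+C\eta\le C_1\eta$, with $C_1\ge1$. Take the largest $\eta=2^{-h}$ with $C_1\eta\le\sqrt\epsilon/4$. By Markov's inequality, the protocol succeeds with probability at least $1/2$, including the risk of aborting.

\subsection{Proof of Theorem~\ref{thm:private}}
Fix a device and drop its index. Put $e_t=m_t-M(x_t,w_t)$, $a_t^2=\E\|r_t\|^2$ and $b_t^2=\E\|e_t\|^2$. Initially $a_0,b_0\le C$. Since $w_{t+1}-w_t=r_t$, the update can be written as
\[
r_{t+1}=H(x_{t+1},w_{t+1};\xi)-H(x_t,w_t;\xi)-\alpha\big(r_t-R(x_t,w_t;\xi)\big).
\]
Also, $e_{t+1}-(1-\alpha)e_t$ is conditionally centered, with conditional second moment at most $C(\alpha^2+\|r_t\|^2)$. Lemma~\ref{lem:fixed} therefore gives
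\begin{equation}\label{eq:rec}
a_{t+1}\le qa_t+C\alpha(1+b_t),\qquad b_{t+1}^2\le(1-\alpha)^2b_t^2+C(\alpha^2+a_t^2).
\end{equation}
The first inequality implies $a_{t+1}^2\le qa_t^2+C\alpha^2(1+b_t^2)$. Let $U_t=b_t^2+C'a_t^2$ for a large constant $C'$. Since $\alpha\le\eta$ is small,
\[
U_{t+1}\le\big((1-\alpha)^2+C\alpha^2\big)b_t^2+\tfrac{1+q}2C'a_t^2+C\alpha^2\le(1-\alpha)U_t+C\alpha^2 .
\]
Thus $U_t\le C\omega_t$, where $\omega_t=\alpha+(1-\alpha)^t$. In particular $b_t\le C$, and \eqref{eq:rec} gives the sharper bound $a_t\le C(\alpha+q^t)$. By \eqref{eq:mono}, $\E\|w_t-w^*(x_t)\|^2\le C\omega_t$.

The initial errors and the increments $e_{t+1}-(1-\alpha)e_t$ are orthogonal across times and across devices. Hence $\E\|\bar e_t\|^2\le C\omega_t/K$. Now average \eqref{eq:onestep} over the devices. The matrix $A(x_t,w^*(x_t))$ is common to all of them, and the average of $M(x_t,w_t^k)$ is $\bar m_t-\bar e_t$. It follows that
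\begin{align*}
\E\|\bar u_t-\nabla\Phi(x_t)\|
&\le C\,\E\Big[\|\bar e_t\|+\|\bar r_t\|+\frac1K\sum_k\|w_t^k-w^*(x_t)\|^s\Big]\\
&\le C\big(\sqrt{\alpha/K}+\alpha^{s/2}+(1-\alpha)^{t/2}\big).
\end{align*}
The choice of $p$ ensures $\alpha\le\min\{K\eta^2,\eta^{2/s}\}$. At $t=jp$, the bound is thus $C(\eta+e^{-j\eta/2})$, and rounding adds at most $\eta^2$. Averaging over $j<J=\eta^{-2}$ proves \eqref{eq:goal}.

Each device makes $O(Jp)=O(\eta^{-3}/K+\eta^{-1-2/s})$ oracle calls. It sends $J$ vectors of dimension $d_x$, each of bounded expected norm. \qed

\subsection{Proof of Theorem~\ref{thm:shared}}
Since $P\le K\le1/\eta$, we have $n\ge1/\eta$, so each $n\rho_j$ is an integer. Put $\beta=\sqrt{h/(nP)}$. The choice of $n$ gives
\begin{equation}\label{eq:params}
1/(nK)\le\eta^2,\qquad\beta^s\le\eta,\qquad\beta/\sqrt K\le\eta .
\end{equation}
Below, $w_j^k$ denotes the value after line 2. For $s=1$, only device 1 is tracked.

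\paragraph{Step 1: estimation errors.} A parent is longer than its child, so the parent of a public index is public. If $j$ is public, the points used at $j$ and $j^-$ are those of device 1, which moves by $O(\eta)$ per step. If $j$ is not public, no reset occurs in $(j^-,j]$. In both cases the two points are within distance $C\rho_j$. Hence $\delta_j^k$ has conditional variance at most
\[
C\rho_j^2/(n\rho_j)=C\rho_j/n .
\]
For $\rho_j=1$, the same bound follows from the bounded variance of $M$.

Along the ancestors of $j$, the conditional means of these increments telescope to $M(x_j,w_j^k)$. The centered increments are orthogonal across indices and across devices. Including $j$ itself, there are at most $h+1$ ancestors, and their lengths sum to at most $2$. So $e_j^k=m_j^k-M(x_j,w_j^k)$ satisfies
\begin{equation}\label{eq:ebar}
\E\|e_j^k\|^2\le C/n,\qquad\E\|\bar e_j\|^2\le C/(nK)\le C\eta^2 .
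\end{equation}
The increment $\tilde\delta_j^k$ has the same conditional mean as $\delta_j^k$. Its conditional variance is at most $C/(nP)+\eta^4$. At a public index this holds because it averages $P\rho_j$ independent messages. At any other index it holds because $\rho_j\le1/P$. Thus $\tilde e_j^k=\tilde m_j^k-M(x_j,w_j^k)$ satisfies
\begin{equation}\label{eq:etilde}
\E\|\tilde e_j^k\|^2\le C(\beta^2+\eta^2).
\end{equation}

\paragraph{Step 2: tracking.} Let $d_j^k=\|w_j^k-w^*(x_j)\|$. We claim that
\begin{equation}\label{eq:track}
\big\langle(d_j^k)^\nu\big\rangle\le C(\eta+\beta^\nu)\qquad\text{for }\nu\in\{1,s\}.
\end{equation}
Put $\gamma=(1-q)/6$, and choose $\Gamma$ with $\gamma\Gamma/2\ge2+2\operatorname{Lip}(w^*)$. Consider any step of device 1, or a step of another device that does not end in a reset. Let $d$ and $d_+$ be the distances before and after it. We always have $|d_+-d|\le C_2\eta$.

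Suppose that $\|\tilde e\|\le3\gamma d$ and $d\ge\Gamma\eta/\gamma$. By \eqref{eq:mono}, $\langle\tilde r,w-w^*\rangle\le-3\gamma d^2$ and $\|\tilde r\|\le3d$. Hence
\[
\|w+\Gamma\eta\dir(\tilde r)-w^*\|^2\le d^2-2\gamma\Gamma\eta d+\Gamma^2\eta^2\le(d-\gamma\Gamma\eta/2)^2 .
\]
After the movement of $w^*$ and any rounding, we still have $d_+\le d-\eta$. If the supposition fails, then $d\le C(\|\tilde e\|+\eta)$. In both cases,
\begin{equation}\label{eq:potential}
d_+^{\nu+1}\le d^{\nu+1}-\eta d^\nu+C\eta(\|\tilde e\|^\nu+\eta^\nu).
\end{equation}
Sum this inequality, using $d_0\le C$, $J=\eta^{-2}$ and \eqref{eq:etilde}. This proves \eqref{eq:track} for device 1, and for all devices if $P=1$.

If $P\ge2$, the public indices divide time into blocks of length $b=2/(P\eta)$. On a block $I$, all devices start at the same distance $d$. Put $b'=\lceil d/(2C_2\eta)\rceil$. At the first $\min\{b,b'\}$ indices of $I$, every distance lies in $[d/2,3d/2]$. If $b'\ge b$, then $d_j^k\le3d_j^1$ throughout $I$. Otherwise $d^{\nu+1}/\eta\le2C_2b'd^\nu\le C\sum_{j\in I}(d_j^1)^\nu$. We then sum \eqref{eq:potential} over $I$, taking the last $d_+$ before the next reset. Either way,
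\[
\sum_{j\in I}(d_j^k)^\nu\le C\sum_{j\in I}\big[(d_j^1)^\nu+\|\tilde e_j^k\|^\nu+\eta^\nu\big].
\]
Summing over the blocks proves \eqref{eq:track} for every device.

\paragraph{Step 3: the hypergradient.} For $s=1$ we have $\|G_j-\nabla\Phi(x_j)\|\le\|\tilde e_j^1\|+Cd_j^1$. So \eqref{eq:goal} follows from \eqref{eq:params}, \eqref{eq:etilde} and \eqref{eq:track}.

Let $s>1$, and drop the index $j$. By \eqref{eq:mono}, $\|\bar r\|\le2\bar d+\|\bar e\|$. Together with \eqref{eq:params}, \eqref{eq:ebar} and \eqref{eq:track}, this gives
\begin{equation}\label{eq:rbar}
\langle\|\bar r\|\rangle\le C(\eta+\beta),\qquad\langle\|\bar r\|^s\rangle\le C\eta,\qquad\big\langle\overline{d^s}\big\rangle\le C\eta .
\end{equation}
Condition on the history through line 5. Let $A^*=A(x,w^*(x))$, and let $A'$ be the conditional mean of $\bar A=K^{-1}\sum_kA^k$. Apart from rounding,
\[
G-\nabla\Phi=(\bar u+A^*\bar r-\nabla\Phi)+(A'-A^*)\bar r+(\bar A-A')\bar r+\bar A(S^\top S-I)\bar r .
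\]
By \eqref{eq:onestep}, the first term has norm at most $C(\|\bar e\|+\overline{d^s})$.

The matrices \eqref{eq:neumann} are bounded and conditionally independent, with means $A(x,w^k)+O(q^Q)$, and $q^Q\le\eta$. By the H\"older property of $A$ and Young's inequality, the second term has norm at most
\[
C\big(\overline{d^{s-1}}+\eta\big)\|\bar r\|\le C\big(\overline{d^s}+\|\bar r\|^s+\eta\|\bar r\|\big).
\]
The third term has conditional second moment at most $C\|\bar r\|^2/K$. For the fourth, $S$ is independent of $\bar A$, which has $d_x$ rows. The Gaussian fourth moment formula gives
\[
\E_S\|\bar A(S^\top S-I)\bar r\|^2=\frac{\|\bar A\|_F^2\|\bar r\|^2+\|\bar A\bar r\|^2}{Kd_x}\le\frac{C\|\bar r\|^2}K .
\]
Rounding in line 6 adds a term with second moment at most $\eta^4\E\|\bar AS^\top\|_F^2/(Kd_x)\le C\eta^4$. Rounding in line 7 adds at most $\eta^2$ in norm. By \eqref{eq:params}, \eqref{eq:ebar} and \eqref{eq:rbar}, every contribution has average norm $O(\eta)$. This proves \eqref{eq:goal}.

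\paragraph{Step 4: cost.} At most $J\eta/\rho$ indices have length $\rho$, so $\sum_j\rho_j\le(h+1)/\eta$. The number of iterations is therefore
\[
O\Big(\sum_j(n\rho_j+Q)\Big)=O(hn/\eta)=O\Big(h^2\Big(\frac{\eta^{-3}}K+\frac{\eta^{-1-2/s}}P\Big)\Big).
\]
Lines 2 and 4 send nothing if $P=1$. Otherwise they send at most $2P\sum_j\rho_j=O(Ph/\eta)$ vectors of dimension $O(d_x+d_y)$. For $s>1$, lines 6 and 7 send $O(JK^2d_x)$ coordinates in total.

All iterates have norm $O(J\eta)=O(1/\eta)$, and $\|M(x,w)\|\le C(1+\|x\|+\|w\|)$. With the moment bounds above, every message thus has expected norm $O(1/\eta)$. Each coordinate costs $O(h)$ bits on average, which gives the stated bound on $B$. \qed

\end{document}
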